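# Near-Optimal Multi-Period Droop Design in Randomized Polynomial Time for Small-Gain Radial AC Grids with Boundedly Many Voltage Levels

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Tuning local P-V and Q-V droop regulators for many operating periods at once is a nonconvex problem. Existing methods either leave the distance to the global optimum unbounded or need exponential time. This paper gives a randomized approximation scheme under the exact AC power flow equations. The grid is radial and balanced, the droop curves are Lipschitz, and loading and small-gain conditions that can be checked *a priori* are assumed. For $T$ periods, tolerance $\varepsilon$, and $h$ voltage levels with short-circuit ratios bounded below, the running time is $(2T)^{\mathrm{poly}(h/\varepsilon)}$ times a polynomial in the instance size. It is therefore polynomial for fixed $h$ and $\varepsilon$. Every returned design satisfies all security limits exactly. With probability at least one half, its normalized cost is at most $\varepsilon$ above that of the best design with security margin $\varepsilon$. Conversely, a running time polynomial in $1/\varepsilon$ would imply NP = RP. Under the randomized Exponential Time Hypothesis, two voltage levels already force the exponent of $T$ to depend on $\varepsilon$.**

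*Index Terms*— **approximation schemes, droop control, optimal power flow (OPF), radial power grids.**

## I. Introduction

A droop regulator lets an inverter respond to its local voltage without communication. Its parameters are updated only occasionally, so one setting has to serve many load and generation conditions. The operator wants the setting that minimizes curtailment, losses, and voltage deviation while keeping the grid secure in all of them.

Three families of methods are available: I) optimization on a linearized or learned model, II) convex relaxation and restriction of the AC equations, and III) discretization. The first family includes the convex design of affine curves in [2], the gradient method of [3], and the learning methods of [4], [5]. These methods do not certify global optimality for the AC problem.

The second family builds on conditions for exact relaxation of the OPF on trees [6], [7]. Sekhavatmanesh, Ferrari-Trecate, and Mastellone [1] carried this approach over to multi-period droop design, and their problem is the one studied here. Their formulation has a binary variable for each inverter and period and is solved by branch and bound. It also removes part of the feasible set, so global optimality is not guaranteed.

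In the third family, the OPF on a tree is approximated by dynamic or linear programming [9], [10], although exact feasibility is NP-hard [8]. These schemes are exponential in the number of variables per bus. Droop parameters couple all periods, so that number grows with $T$, and the running time becomes exponential in $T$.

To our knowledge, no method with a global guarantee and a running time polynomial in both the grid size and $T$ has been given. For balanced radial grids with Lipschitz curves, under the loading, small-gain, and level conditions (3) below, we prove the following:

- A secure design can be found in randomized time $(2T)^{\mathrm{poly}(h/\varepsilon)}$ times a polynomial. Its normalized cost is at most $\varepsilon$ above that of the best design with margin $\varepsilon$ (Theorem I).
- The level condition can be dropped. For fixed $\varepsilon$, the time is then quasi-polynomial if the ratios between bus ratings are polynomially bounded (Corollary I).
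- For one voltage level and the additive droop model of [1], the exponent of $T$ does not depend on $\varepsilon$ (Theorem II).
- Under standard complexity hypotheses, Theorem II fails for two levels, and no scheme is polynomial in $1/\varepsilon$ (Theorem III).

The main idea is that the closed-loop response of a subtree can be predicted online with an error bound independent of its size and of $T$. This leaves only polynomially many aggregate responses to consider, and a selection lemma turns them into actual inverter settings.

Several tools are borrowed. The fixed-point treatment of the power flow is standard [13]. The forecasters use backward induction [14], experts built from mistakes [15], and sequential chaining [16]; see [17] for related composition bounds. Guessing a few coordinates and then rounding a linear program recalls the scheme for Closest String [11]. Our test for well-spread lists is reminiscent of [18], and the encoding in the lower bound follows the idea of [12].

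Section II formulates the problem and states the main theorem. Section III presents the ingredients of the algorithm, which is analyzed in Section IV. Section V gives the lower bounds, and Section VI concludes. The lemmas are proved in the appendices.

## II. The Droop Design Problem

### A. Notations

The index $l\in\{1,\dots,n\}$ denotes a line and its ending bus, and $up(l)$ is its starting bus. Bus 0 is the slack, with $V_0=1$, and only line 1 leaves it. Line $l$ has impedance $z_l$, possibly zero, and resistance $r_l=\Re z_l\ge0$. The lines between the slack and bus $k$ form $\mathcal P(k)$. The set $\mathcal L_l$ contains bus $l$ and all buses downstream of it.

Bus $l$ has a parameter vector $\phi_l\in[0,1]^\kappa$, common to all periods $t=1,\dots,T$. The collection $\phi$ is a *design*. The net complex injection at bus $l$ is $s_{l,t}(|V_l|,\phi_l)$, and $I_l$ is the current flowing toward the slack. In each period,

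$$V_l=V_{up(l)}+z_lI_l,\qquad I_l=\sum_{k\in\mathcal L_l}\overline{s_{k,t}(|V_k|,\phi_k)/V_k}.\tag{1}$$

### B. Formulation

Each bus has a constraint function $g_{l,t}(|V_l|,\phi_l)\in[-1,1]$, which collects its voltage and inverter limits. It also has a cost $c_{l,t}(|V_l|,\phi_l)\in[0,\omega_l]$, such as curtailment plus voltage deviation. For some $\beta\in(0,1/2]$, we assume the following on $[1-\beta,1+\beta]\times[0,1]^\kappa$:

- $|s_{l,t}|\le m_l$, where $m_l>0$ is the *rating* of the bus.
- $s_{l,t}$ is $a_l$-Lipschitz in $|V_l|$, with $a_l\le Lm_l$, and $Lm_l$-Lipschitz in $\phi_l$.
- $g_{l,t}$ is $L$-Lipschitz and $c_{l,t}$ is $L\omega_l$-Lipschitz.
- These functions can be evaluated in time polynomial in the instance size $|\mathcal I|$ and the number of digits.

This covers constant-impedance loads and curves with deadbands and saturation whose ramps have a minimum width. Monotonicity is not required. The model is *additive* if $s_{l,t}$ is a constant $d_{l,t}$ plus a function of $(|V_l|,\phi_l)$ that does not depend on $t$. The droop laws of [1], namely $p=p^{ava}-\alpha^p(|V|^2-v^{0p})_+$ and $q=q^{0}-\alpha^q(|V|^2-v^{0q})$, are additive.

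Let $M_l=\sum_{k\in\mathcal L_l}m_k$. Some lines, including line 1, are designated as *heads*; the natural choice is the transformers. The *section* of a head consists of the buses and lines for which it is the last head on the path from the slack. Its base power is the value of $M$ at the head, and $B_l$ is the base power of the section containing $l$.

Given a loss weight $w_{pl}\ge0$ and ampacities $I_l^{max}\in[0,\infty]$, define

$$F(\phi)=\frac1T\sum_{t,l}\big(c_{l,t}+w_{pl}\,r_l|I_{l,t}|^2\big),\qquad 
G(\phi)=\max_{t,l}\ \max\Big\{g_{l,t},\ \frac{|I_{l,t}|-I_l^{max}}{B_l}\Big\}.\tag{2}$$

A design is *secure* if $G\le0$, and it has *margin* $\varepsilon$ if $G\le-\varepsilon$. Let $F^*(\varepsilon)$ be the least cost of a design with margin $\varepsilon$. Costs are measured against $\Omega=\sum_l\omega_l+w_{pl}M_1$.

### C. Conditions

Put $b_k=a_k/(1-\beta)+m_k/(1-\beta)^2$, and let $\mathcal P'(k)$ be the part of $\mathcal P(k)$ inside the section of $k$. For every bus $k$ we require

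$$\sum_{l\in\mathcal P(k)}|z_l|M_l\le\beta(1-\beta),\tag{3.a}$$

$$\lambda_k:=\sum_{l\in\mathcal P(k)}|z_l|\sum_{l'\in\mathcal L_l}b_{l'}\le\rho<1,\tag{3.b}$$

$$B_k\sum_{l\in\mathcal P'(k)}|z_l|\le\Lambda,\quad\text{and }\mathcal P(k)\text{ contains at most }h\text{ heads}.\tag{3.c}$$

Condition (3.a) limits the voltage drop. Condition (3.b) is a small-gain condition, of the same kind as those in [1]–[3]. Condition (3.c) says that there are at most $h$ voltage levels, and that each section has short-circuit ratio at least $1/\Lambda$ on its own base. The number and topology of the sections are unrestricted.

Throughout, the constants in $O(\cdot)$ depend only on $L,\kappa,\rho,\Lambda$.

### D. Equilibria and main result

A *block* is either the device at one bus or the whole subtree fed by a head. Block $A$ is attached at bus $k(A)$, which is the bus of the device or the starting bus of the head. Its total rating is $w_A$, and $\Omega_A=\sum_{l\in A}\omega_l+w_{pl}w_A$.

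The *sub-blocks* of a subtree are the devices of its top section and the subtrees attached to that section. The whole grid has level 1. The sub-blocks of a block of level $\nu$ have level $\nu+1\le h+1$.

Let $\Pi$ be the projection onto the disc $|V-1|\le\beta$, and set

$$\iota_{l,t}(V,\phi_l)=\overline{s_{l,t}(|\Pi V|,\phi_l)/\Pi V}.$$

Then $|\iota_{l,t}|\le m_l/(1-\beta)\le2m_l$, and $\iota_{l,t}$ is $b_l$-Lipschitz on $\mathbb C$, with $b_l=O(m_l)$. For any attachment voltage $u\in\mathbb C$, consider

$$V=u\mathbf 1+\mathbf Z\,\iota(V).\tag{4}$$

Here $\mathbf Z_{kl}$ is the total impedance of the lines of the block shared by the paths to $k$ and $l$. For a device, $\mathbf Z=0$.

The *response* $J_A(t,u;\phi)$ is the total current $\sum_k\iota_{k,t}$ at the solution of (4). For a profile $u=(u_1,\dots,u_T)$, define $F_A(\phi,u)$ and $G_A(\phi,u)$ by restricting (2) to $A$, with $c$ and $g$ evaluated at $|\Pi V|$.

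**Lemma I:**

1) Equation (4) has a unique solution, and $\|V-u\mathbf 1\|_\infty\le\beta$. Iterating (4) from $u\mathbf 1$ gives error at most $\rho^k$ after $k$ steps. For the whole grid, this solution is the only solution of (1) with all magnitudes in $[1-\beta,1+\beta]$. Moreover, $F_A\in[0,\Omega_A]$ and $G_A\in[-1,2]$.

2) A vector satisfying (4) up to a residual $\delta$ in the maximum norm is within $\delta/(1-\rho)$ of the solution. Moving the attachment voltages by at most $\delta$ changes $J_A/w_A$ and $G_A$ by $O(\delta)$, and $F_A$ by $O(\delta)\Omega_A$.

3) If $V'=u\mathbf 1+\mathbf Z(\iota(V')+e)$, then
$$\Big|\sum_k\big(\iota_k(V'_k)+e_k\big)-J_A\Big|\le\sum_k|e_k|\Big(1+\frac{\lambda_k-\lambda_{k(A)}}{1-\rho}\Big).$$

The quantities in (2) always refer to this equilibrium.

**Theorem I:** Under the assumptions of Section II-B and conditions (3), there is a randomized algorithm that, given $\varepsilon\in(0,1/2]$, runs in time

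$$(2T)^{(h/\varepsilon)^{O(1)}}\,|\mathcal I|^{O(1)}$$

and returns either a secure design or nothing. If some design has margin $\varepsilon$, then with probability at least $1/2$ it returns a design with

$$F(\phi)\le F^*(\varepsilon)+\varepsilon\,\Omega .$$

Repetition raises the success probability. One may also apply the theorem with all limits relaxed by $\varepsilon$. This gives a design that violates them by at most $\varepsilon$ and costs at most $\varepsilon\Omega$ more than the exact global optimum.

## III. Ingredients of the Algorithm

Fix $\eta\le1/2$ with $1/\eta$ an integer, and put $\gamma=\eta^2/2$. Let $\mathcal G_\nu$ be the square grid of spacing $\gamma$ and half-width $\nu$ centered at $1\in\mathbb C$. If a block is attached at a voltage in $\mathcal G_\nu$, all its voltages are within $\gamma$ of $\mathcal G_{\nu+1}$.

### A. Reduction of a section to zones

Let $A$ be a subtree of level $\nu$, and let $B=w_A$. Suppose its sub-blocks are partitioned into *zones* $\zeta$ with total ratings $w_\zeta$.

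A *table* assigns a complex number $\Gamma_\zeta(t,W)$ to each zone, period, and $W\in\mathcal G_{\nu+1}$. It is *$\delta$-accurate* for $\phi$ if every entry satisfies

$$\Big|\Gamma_\zeta(t,W)-\sum_{i\in\zeta}J_i(t,W;\phi)\Big|\le\delta w_\zeta.$$

Given $t$, $u\in\mathcal G_\nu$, and zone voltages $W_\zeta\in\mathcal G_{\nu+1}$, define on the top section

$$\tilde I_l=\sum_{\zeta\text{ entirely downstream of }l}\Gamma_\zeta(t,W_\zeta),\qquad \tilde V_k=u+\sum_{l\in\mathcal P'(k)}z_l\tilde I_l .$$

The *zone solution* is the choice of $(W_\zeta)$ that minimizes the mismatch $\max_\zeta\max_{i\in\zeta}|W_\zeta-\tilde V_{k(i)}|$. It is found by exhaustive search, with a fixed rule for ties.

**Lemma II:** One can compute in polynomial time a partition into $O(\gamma^{-2})$ zones with the following property. If $\Gamma$ is $\delta$-accurate for $\phi$ and $\delta\ge\gamma$, then the equilibrium of $\phi$ and the zone solution satisfy
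$$|V_{k(i)}-W_\zeta|=O(\delta)\quad(i\in\zeta),\qquad |I_l-\tilde I_l|=O(\delta)B$$
on the top section.

### B. Forecasting the response of a block

Let $X$ be a finite set of *queries*. A *history* $H$ is a sequence of pairs $(x_j,\sigma_j)\in X\times\{\pm1\}$, and $H_j$ denotes its first $j$ pairs. A *forecaster* with horizon $N$ gives a function $\mu_H:X\to\mathbb R$ for each history of length less than $N$. It has *regret* $R$ for a class of functions if

$$\sum_{j\le|H|}\sigma_j\big(f(x_j)-\mu_{H_{j-1}}(x_j)\big)\le R\tag{5}$$

for every $f$ in the class and every history of length at most $N$.

Regrets add under sums of functions. We also use the following property:

**(N)** If $R=\delta N$, then every $f$ in the class satisfies $\|f-\mu_H\|_\infty\le\delta$ for some $H$ of length less than $N$.

Indeed, otherwise one could append $N$ pairs that each contribute more than $\delta$ to (5). There are at most $(2|X|)^N$ such histories.

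For a block $i$ of level $\nu$, let $X_\nu=\{1,\dots,T\}\times\mathcal G_\nu\times\{\Re,\Im\}$. The *response vector* $f_i^\phi\in[-1,1]^{X_\nu}$ lists the real and imaginary parts of $J_i(t,u;\phi)/(2w_i)$.

**Lemma III:** There is $N=\gamma^{-O(1)}$, independent of $n$, $T$, and $h$, such that every block has a forecaster with horizon $N$ and regret $\gamma N$ for its response vectors. It can be computed in time $(2|X_\nu|)^{O(N)}|\mathcal I|^{O(1)}$.

### C. Selection from lists

The sub-blocks of a zone will each provide a list of candidate designs. Enumerating all combinations is too expensive. Rounding a linear program is also insufficient, because about $\log T$ sub-blocks may be too large for concentration bounds, and each of their lists may have size polynomial in $T$.

**Lemma IV:** Consider finitely many nonempty lists $S_i$, with weights $w_i>0$ summing to one. Each entry of $S_i$ has a vector in $[-1,1]^X$ and a cost in $[0,\Omega_i]$. Suppose that each list comes with a forecaster $\mu^i$ of horizon $N$ and regret $\eta^2N$ for its vectors.

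There is a randomized procedure, polynomial in its input size and $1/\eta$, that selects entries $f_i\in S_i$ with the following property. For any fixed entries $f_i^\circ\in S_i$, unknown to the procedure,

$$\Big\|\sum_iw_i(f_i-f_i^\circ)\Big\|_\infty\le9\eta,\qquad\sum_i\mathrm{cost}(f_i)\le\sum_i\mathrm{cost}(f^\circ_i)+\eta\sum_i\Omega_i$$

hold with probability at least $(2|X|)^{-O(N/\eta^4)}$.

## IV. Optimality of the Solution

### A. The algorithm

The procedure $\mathrm{Draw}(A,u)$ takes a block of level $\nu$ and a profile $u\in\mathcal G_\nu^T$, and it returns a design of $A$. It uses a probability bound $p$, fixed in Section IV-B.

For a device, it draws $\phi_l$ uniformly from the grid of spacing $\eta$ in $[0,1]^\kappa$. For a subtree, it performs four steps.

1) For each zone, draw a history $H$ of length less than $N$ uniformly at random. Use $\sum_{i\in\zeta}2w_i\mu^i_H$ as the real and imaginary parts of $\Gamma_\zeta$. Compute the zone solution for each $(t,u_t)$, which gives profiles $W_\zeta\in\mathcal G_{\nu+1}^T$.

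2) For each zone and each $i\in\zeta$, form a list from $\lceil\ln(4n)/p\rceil$ independent calls of $\mathrm{Draw}(i,W_\zeta)$. For each entry, compute the response vector, $G_i(\cdot,W_\zeta)$, and $F_i(\cdot,W_\zeta)$. Use Lemma I to obtain precisions $\gamma$, $\gamma$, and $\gamma\Omega_i$, and clip the values to their ranges.

3) Draw a cap uniformly among the multiples of $\eta$ in $[-1,2]$. Delete all entries whose computed $G_i$ exceeds it.

4) Apply Lemma IV in each zone, with weights $w_i/w_\zeta$ and the computed costs $F_i$. Return the union of the selected designs.

If a step cannot be carried out, an arbitrary design is returned. Lemma IV applies in step 4 because the computed vectors have regret at most $2\gamma N=\eta^2N$.

### B. Proof of Theorem I

To keep errors from multiplying across levels, we measure responses against discounted ratings. With $\lambda_0=0$, define for a block of level $\nu$

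$$E_A=w_A\exp\Big(-\frac{\lambda_{k(A)}}{1-\rho}\Big),\qquad d_A(\phi,\phi')=\max_{t,\ u\in\mathcal G_\nu}\frac{|J_A(t,u;\phi)-J_A(t,u;\phi')|}{E_A}.$$

Note that $E_A\le w_A=O(E_A)$. Since $1+x\le e^x$, summing over the sub-blocks gives

$$\sum_{i}E_i\Big(1+\frac{\lambda_{k(i)}-\lambda_{k(A)}}{1-\rho}\Big)\le E_A.\tag{6}$$

Put $y=h+2-\nu\ge1$. We say that $\phi$ *matches* $\phi^*$ at $u$ if

$$d_A(\phi,\phi^*)\le C_1y\eta,\tag{7.a}$$
$$G_A(\phi,u)\le G_A(\phi^*,u)+C_2hy\eta,\qquad F_A(\phi,u)\le F_A(\phi^*,u)+C_2hy\eta\,\Omega_A.\tag{7.b}$$

The constants $C_1,C_2=O(1)$ are chosen below, in this order.

*Claim:* There is $p=(2T)^{-(h/\eta)^{O(1)}}$ such that, for all $A$, $u$, and $\phi^*$, the output of $\mathrm{Draw}(A,u)$ matches $\phi^*$ at $u$ with probability at least $p$.

For a device, the grid point nearest to $\phi^*_l$ is a match. For a subtree, assume the claim for its sub-blocks and consider four successive events.

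- The table of step 1 is $O(\gamma)$-accurate for $\phi^*$. By (N), applied to the weighted average of the forecasters in each zone, this has probability at least $(2|X_{\nu+1}|)^{-O(N/\gamma^2)}$.
- Each list contains a design $\phi_i^\circ$ that matches $\phi_i^*$ at $W_\zeta$. There are at most $2n$ lists, and each fails with probability at most $1/(4n)$. The event therefore has conditional probability at least $1/2$.
- The cap is the least multiple of $\eta$ that retains all the $\phi_i^\circ$. This has conditional probability at least $\eta/4$.
- In every zone, Lemma IV succeeds with respect to the $\phi_i^\circ$.

The product of these probability bounds does not involve $p$, and it is at least $(2T)^{-(h/\eta)^{O(1)}}$. Take $p$ to be a lower bound of this form that is valid at all levels and for devices. It remains to show that the output $\phi$ is a match when the four events occur.

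*Responses.* Fix $t$ and any attachment voltage in $\mathcal G_\nu$, and let $V^*$ be the equilibrium of $\phi^*$. Keep $V^*$ on the top section. Extend it into each sub-block by the equilibrium of $\phi_i^\circ$ with attachment voltage $V^*_{k(i)}$.

The resulting vector satisfies the equation in Lemma I.3 for the design $\phi^\circ$. The perturbation $e$ is supported on the top section, where

$$e_k=\sum_{i:\,k(i)=k}\big(J_i(t,V_k^*;\phi^*)-J_i(t,V_k^*;\phi^\circ)\big).$$

Its total current, including $e$, is the response of $\phi^*$. Since $V^*_k$ is within $\gamma$ of $\mathcal G_{\nu+1}$, each summand has modulus at most $C_1(y-1)\eta E_i+O(\gamma)w_i$. Lemma I.3 and (6) give

$$d_A(\phi^\circ,\phi^*)\le C_1(y-1)\eta+O(\gamma).$$

By the fourth event, the exact table of $\phi^\circ$ is $O(\eta)$-accurate for $\phi$. Applying Lemma II to both designs, at the head line, gives $d_A(\phi,\phi^\circ)=O(\eta)$. These implied constants do not depend on $C_1$, so (7.a) holds for large $C_1$.

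*Limits and costs.* The table of step 1 is $O(h\eta)$-accurate for both $\phi^*$ and $\phi$. By Lemma II, in every period both designs have $V_{k(i)}=W_{\zeta,t}+O(h\eta)$, and their currents on the top section differ by $O(h\eta)B$.

Their ampacity terms in (2) on that section therefore differ by $O(h\eta)$. Condition (3.c) gives $\sum_l|z_l|M_l\le\Lambda$ over the section, and $|I_l|\le2M_l$. Hence their losses on it differ by $O(h\eta)B$.

For either design, Lemma I.2 lets us replace the true attachment profile of sub-block $i$ by $W_\zeta$. This changes $G_i$ by $O(h\eta)$ and $F_i$ by $O(h\eta)\Omega_i$. The third and fourth events give

$$\max_iG_i(\phi_i,W_\zeta)\le\max_iG_i(\phi_i^\circ,W_\zeta)+O(\eta),$$
$$\sum_iF_i(\phi_i,W_\zeta)\le\sum_iF_i(\phi_i^\circ,W_\zeta)+O(\eta)\Omega_A .$$

Finally, use (7.b) for the $\phi_i^\circ$ and $\sum_i\Omega_i=\Omega_A$. The total error is $C_2h(y-1)\eta+O(h\eta)$, with an implied constant independent of $C_2$. Thus (7.b) holds for large $C_2$, and the claim follows.

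*Conclusion.* Choose $\eta$ of order $\varepsilon/h^2$, with $C_2h(h+1)\eta\le\varepsilon/4$. Call Draw on the whole grid, with $u\equiv1$, a total of $\lceil1/p\rceil$ times. Evaluate $G$ and $F$ for each output within $\varepsilon/4$ and $\varepsilon\Omega/4$. Among the outputs with computed $G\le-\varepsilon/2$, return one of least computed cost.

Any returned design is secure. With probability at least $1-1/e$, some output matches an optimal design of margin $\varepsilon$. That output passes the test, so the returned cost is at most $F^*(\varepsilon)+3\varepsilon\Omega/4$.

Each block is called at most $\lceil\ln(4n)/p\rceil^{h+1}$ times, and $(\ln 4n)^{h+1}\le4n\,(h+1)!$. Apart from recursion, a call takes time $(2T)^{(h/\eta)^{O(1)}}|\mathcal I|^{O(1)}$. This proves the running time. ∎

### C. Arbitrary trees and single-level grids

**Corollary I:** Under the assumptions of Section II-B, (3.a), and (3.b), heads can be chosen so that Theorem I holds with $\Lambda=1/2$, $B_l<2M_l$, and
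$$h\le1+\log_2(M_1/\min_lm_l).$$
If this ratio is $n^{O(1)}$, the running time is quasi-polynomial for fixed $\varepsilon$.

**Proof:** Make $l$ a head whenever $\lfloor\log_2(M_1/M_l)\rfloor$ differs from its value at $up(l)$. Then $B_l<2M_l$, and (3.a) gives (3.c) with $\Lambda=1/2$. ∎

**Theorem II:** If $h=1$ and the model is additive, the guarantee of Theorem I can be achieved in time $2^{\varepsilon^{-O(1)}}|\mathcal I|^{O(1)}$.

**Proof:** All sub-blocks are devices, and $\iota_{l,t}(V,\phi_l)-\iota_{l,t}(V,0)$ does not depend on $t$. Use this difference, divided by $4m_l$, as the response vector on $X=\mathcal G_2\times\{\Re,\Im\}$. The construction in Appendix III provides its forecaster. In step 1, use the factor $4w_i$ and add the known currents $\iota_{l,t}(W,0)$ to the table. The analysis is unchanged, but $|X|$ and $p$ no longer depend on $T$. ∎

## V. Lower Bounds

The randomized Exponential Time Hypothesis (rETH) states that, for some $\delta>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $2^{\delta v}$ times a polynomial.

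**Theorem III:** Consider resistive grids with the additive P-V droop law of [1], fixed slopes, and $L=3$, $\kappa=1$, $\rho=1/2$, $\Lambda=1$.

1) For $h=1$, deciding whether a secure design exists is NP-hard. Unless NP = RP, the guarantee of Theorem I cannot be achieved in time polynomial in $|\mathcal I|$ and $1/\varepsilon$.

2) For $h=2$, under rETH, it cannot be achieved in time $f(\varepsilon)(2T)^{o(1/\varepsilon)}|\mathcal I|^{O(1)}$ for any function $f$.

**Proof:** Take a 3-CNF formula on $v$ variables. Split the variables into $k$ groups of at most $q=\lceil v/k\rceil$ each. Put $n'=16qk$, and let $0<\chi\le10^{-3}$.

*The grid.* Line 1 has zero impedance and ampacity 1. Bus 1 has a real injection $d_t$ and feeds $n'$ laterals of resistance $\chi n'$. All other ampacities are infinite, the voltage limits are $0.9$ and $1.05$, and all costs are zero.

In each period, a lateral is assigned a state $y^0\in\{0,1/100,1\}$. Its inverter injects

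$$\frac1{n'}\Big[(1+\chi y^0)y^0-\big(|V|^2-(1+\chi\phi_l)^2\big)_+\Big].$$

Take $\beta=1/2$, $m_1=3$, and $m_l=2/n'$, $a_l=3/n'$ on the laterals. The left sides of (3.a) and (3.b) are at most $2\chi$ and $14\chi$.

Write the current of a lateral as $y/n'$, so that $V=1+\chi y$. If $\phi_l\ge y^0$, then $y=y^0$. Otherwise (1) has a solution $y\in(\phi_l,y^0)$, with

$$(y^0-y)\big(1+\chi(y^0+y)\big)=\chi(y-\phi_l)\big(2+\chi(y+\phi_l)\big).$$

In both cases the voltage limits hold with margin $0.04$, and $\Delta_l=(y^0-y)/(2\chi)$ satisfies

$$0.99\,(y^0-\phi_l)_+\le\Delta_l\le1.01\,(y^0-\phi_l)_+.\tag{8}$$

For any $c\in[0,n']$, we can choose $|d_t|\le3$ so that

$$I_1=\pm1+\frac{2\chi}{n'}\Big(c-\sum_l\Delta_l\Big).$$

The ampacity limit then imposes $\sum_l\Delta_l\ge c$ or $\sum_l\Delta_l\le c$, according to the sign chosen. Since $B_1=5$, a slack of $q/500$ in this inequality gives the margin $\varepsilon=\chi/(20000k)$.

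*The encoding.* The greedy Gilbert–Varshamov construction gives, in time $2^{O(q)}$, a set of $2^q$ binary words of length $8q$ at mutual distance at least $2q$. Replace each bit by $01$ or $10$. This yields *codewords* $U\subset\{1,\dots,16q\}$ with $|U|=8q$ and $|U\cup U'|\ge10q$ for $U\ne U'$.

Give each group $16q$ laterals, and identify assignments of its variables with codewords. Call a set $Y$ of laterals of one group *small* if $|Y|\le9q$. Decode $Y$ to a codeword $U'$ minimizing $|U'\setminus Y|$. For small $Y$ and any other codeword $U$, we have $|U\setminus Y|+|U'\setminus Y|\ge q$, and hence

$$|U\setminus Y|\ge q/2.\tag{9}$$

*The periods.* There are two types, and unmentioned laterals have state 0.

- For each group, put its laterals in state 1 and impose $\sum_l\Delta_l\le8.5q$.
- For each clause, consider every choice of small sets $Y$, one in each of the at most three groups it involves, whose decodings falsify it. Put the laterals of these groups outside the sets $Y$ in state $1/100$, and impose $\sum_l\Delta_l\ge q/400$.

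Both $T$ and the construction time are $2^{O(q)}$ times a polynomial.

Suppose the formula is satisfiable. Set $\phi_l=0$ on the codewords of a satisfying assignment, and $\phi_l=1$ elsewhere. By (8), periods of the first type have $\sum_l\Delta_l\le8.08q$. In a period of the second type, some decoding differs from the true codeword. Then (8) and (9) give $\sum_l\Delta_l\ge0.00495q$. The design thus has margin $\varepsilon$.

Conversely, take a secure design, and let $Y=\{l:\phi_l<1/100\}$ in each group. The first type of period gives $0.99^2|Y|\le8.5q$, so these sets are small. If their decodings falsified a clause, the corresponding period would have $\sum_l\Delta_l=0$, which is not secure. Hence the formula is satisfiable.

For item 1, take $k=v$ and $\chi=10^{-3}/n'$. The grid is then a single section satisfying (3.c), and both the instance size and $1/\varepsilon$ are polynomial.

For item 2, take $\chi=10^{-3}$ and make every lateral a head, so that $h=2$ and $1/\varepsilon=\Theta(k)$. For fixed $k$, the assumed algorithm would solve 3-SAT in time $2^{(v/k)(o(k)+O(1))}$ times a polynomial. For large $k$, this contradicts rETH. ∎

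## VI. Conclusion

Under loading and small-gain conditions, multi-period droop design on balanced radial grids with boundedly many voltage levels admits a randomized polynomial-time approximation scheme. The scheme uses the exact AC equations and returns only secure designs. Its cost guarantee is additive and is relative to designs with a small margin. The lower bounds show that the margin cannot be removed unless NP = RP. Under rETH, they also show that the exponent of $T$ must depend on the tolerance once there are two levels.

The exponents obtained here are large, so these are complexity results, and no numerical performance is claimed. It remains open whether polynomial time is possible with an unbounded number of levels. Unbalanced grids and gains beyond (3.b) are not covered.

## VII. Appendix I: Proof of Lemma I

Summing along paths gives

$$\sum_l|\mathbf Z_{kl}|m_l\le\beta(1-\beta),\qquad\sum_l|\mathbf Z_{kl}|b_l\le\lambda_k-\lambda_{k(A)}\le\rho.$$

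The right side of (4) is therefore a $\rho$-contraction in the maximum norm, with values within $\beta$ of $u\mathbf 1$. For $u=1$, the projection is inactive at the fixed point, which thus solves (1). Conversely, any solution of (1) with magnitudes in $[1-\beta,1+\beta]$ has $|V_k-1|\le\beta$ by (3.a), so it is the fixed point.

We have $|I_l|\le2M_l\le2B_l$. Summing over the block,

$$\sum_lr_l|I_l|^2\le4\sum_l|z_l|M_l^2\le4\beta(1-\beta)w_A\le w_A.\tag{10}$$

This proves item 1.

The residual bound in item 2 holds for every $\rho$-contraction. A shift of $u$ is a residual, so it moves voltages by $O(\delta)$ and each $I_l$ by $O(\delta)M_l$. The remaining bounds follow from the Lipschitz assumptions and the sum in (10).

For item 3, put $D=\sum_kb_k|V'_k-V_k|$. Since $\mathbf Z$ is symmetric,

$$D\le\sum_k\big(b_k|V_k'-V_k|+|e_k|\big)\sum_l|\mathbf Z_{kl}|b_l\le\rho D+\sum_k(\lambda_k-\lambda_{k(A)})|e_k|.$$

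The difference of total currents is at most $D+\sum_k|e_k|$, which gives the bound. ∎

## VIII. Appendix II: Proof of Lemma II

*The zones.* List the sub-blocks in depth-first order, so that those downstream of any line of the section form an interval. Cut the list greedily into consecutive groups, each of which is a single sub-block or has rating at most $\gamma B$. Two consecutive groups have total rating above $\gamma B$, so there are $O(1/\gamma)$ groups.

Let $i$ belong to a group with first member $i_1$ and last member $i_2$. A line of $\mathcal P'(k(i))$ lying on neither $\mathcal P'(k(i_1))$ nor $\mathcal P'(k(i_2))$ has its interval inside the group. For such a line, $M_l\le\gamma B$. The other lines of $\mathcal P'(k(i))$ form an initial segment $Q_i$ of one of those two paths.

Split the group according to this path and the integer $\lfloor B\sum_{l\in Q_i}|z_l|/(\gamma\Lambda)\rfloor$. This gives $O(\gamma^{-2})$ zones in total, with two properties.

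- **(Z1)** The zones entirely downstream of $l$ have total rating at least $M_l-2\gamma B$. Indeed, an interval cuts at most two groups, and neither is a singleton.
- **(Z2)** For $i,i'$ in one zone, the sum of $|z_l|M_l$ over the symmetric difference of their paths is at most $3\gamma\Lambda$. At any equilibrium, therefore, $|V_{k(i)}-V_{k(i')}|\le6\gamma\Lambda$.

*The estimate.* Suppose zone voltages $W_\zeta$ and bus voltages $V'$ satisfy $|V'_{k(i)}-W_\zeta|=O(\delta)$ for all $i\in\zeta$. By accuracy of the table, Lemma I.2, and (Z1),

$$\sum_{i\text{ downstream of }l}J_i(t,V'_{k(i)};\phi)=\tilde I_l+O(\delta)B.\tag{11}$$

First let $W_\zeta$ be the grid point nearest to the true voltage of one member of $\zeta$. By (Z2), estimate (11) applies to the equilibrium $V$. By (3.c), $\tilde V=V+O(\delta)$, so this choice has mismatch $O(\delta)$.

The zone solution therefore also has mismatch $O(\delta)$, and (11) applies to its vector $\tilde V$. Extend $\tilde V$ into each sub-block by the equilibrium with attachment voltage $\tilde V_{k(i)}$. On the section, the residual in (4) is $O(\delta)$ by (11) and (3.c). Inside a sub-block, it equals the residual at the attachment bus.

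Lemma I.2 now gives $\tilde V=V+O(\delta)$, which proves the voltage bound. Applying (11) to $V$ proves the current bound. ∎

## IX. Appendix III: Proof of Lemma III

### A. Finitely many predictors

A *predictor* maps a sequence $(x_1,\dots,x_j)$ of queries to a real number. Let $\mathcal E$ be a finite set of predictors with values in $[-b,b]$, and fix a horizon $N'$. We construct a forecaster satisfying (5) with $e(x_1,\dots,x_j)$ in place of $f(x_j)$, for all $e\in\mathcal E$, with regret

$$b\sqrt{2N'\ln|\mathcal E|}.\tag{12}$$

For $|H|=N'$, put $U(H)=\max_e\sum_j\sigma_je(x_1,\dots,x_j)$. For shorter histories, put

$$U(H)=\max_x\frac{U(H,x,+)+U(H,x,-)}2,\qquad\mu_H(x)=\frac{U(H,x,+)-U(H,x,-)}2.$$

Then $\sigma\mu_H(x)\ge U(H,x,\sigma)-U(H)$. Backward induction also gives $U(H)\ge\sum_{j\le|H|}\sigma_je(x_1,\dots,x_j)$ for every $e$. By telescoping, the regret is at most $U(\emptyset)$.

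With maximizing queries and uniform random signs, $U(\emptyset)$ is the expected maximum of $|\mathcal E|$ martingales. Each has $N'$ increments bounded by $b$, so the usual exponential-moment bound gives (12).

### B. Lipschitz functions of forecastable classes

Let $N$ be a power of two. Say that a class has *rate* $\vartheta$ if we have computed, for each power of two $d\le N$, a forecaster with horizon $d$ and regret $\vartheta d^{2/3}$.

A known function has rate zero. A real linear combination $\sum_kc_kf_k$ has rate $\sum_k|c_k|\vartheta_k$; negative coefficients are handled by flipping the signs in the history. The constant functions with values in $[0,1]$ have rate 2. To see this, apply (12) to the predictors 0 and 1 and note that (5) is affine in the constant.

*Composition rule:* Let $f_1,\dots,f_q$ range over classes of rate $\vartheta$, and let each $\psi_x:\mathbb R^q\to\mathbb R$ be 1-Lipschitz in the maximum norm. Then the functions $x\mapsto\psi_x(f_1(x),\dots,f_q(x))$ have rate $O(\sqrt q\,\vartheta)$.

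To prove this, fix a power of two $N'\le N$ and a sequence of at most $N'$ queries. For each power of two $d\le N'$, put $\delta_d=\vartheta d^{-1/3}$ and run the horizon-$d$ forecaster of each $f_k$ as follows. At query $x_j$, while the forecast is more than $\delta_d$ away from $f_k(x_j)$, append $x_j$ and the sign of the error to the history. By (5), fewer than $d$ such corrections occur in total.

A *script* records the positions and signs of the corrections for all $q$ classes. The number of scripts is at most

$$\Big(2^d\binom{N'+d}{d}\Big)^q\le(4eN'/d)^{qd}.$$

Each script defines a predictor: make the corrections prescribed up to position $j$, and apply $\psi_{x_j}$ to the resulting forecasts. The predictor $e_d$ of the true script is within $\delta_d$ of the composite function at every query. For $d=1$ the only script is empty, so $e_1$ is known.

Let $\mathcal E_d$ consist of all differences between a script predictor for $d$ and one for $d/2$, clipped to $[-3\delta_d,3\delta_d]$. Then $\ln|\mathcal E_d|\le2qd\ln(4eN'/d)$, and the true difference $e_d-e_{d/2}$ is unaffected by clipping.

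Forecast by $e_1$ plus the sum of the forecasters (12) for $\mathcal E_2,\mathcal E_4,\dots,\mathcal E_{N'}$. The regret is at most

$$N'\delta_{N'}+\sum_d3\delta_d\sqrt{4qN'd\ln(4eN'/d)}\le\vartheta N'^{2/3}\Big(1+6\sqrt q\sum_{k\ge0}2^{-k/6}\sqrt{\ln(4e2^k)}\Big).$$

The series converges, which proves the rule. Evaluating $\psi_x$ within $\delta_N$, and rounding the clipping levels upward, changes only the constant.

### C. The closed loop

Let $V^{(k)}$ be the $k$th iterate of (4), started from $u\mathbf 1$. Regard its entries as functions of $(t,u)$, indexed by $\phi$. Suppose their real and imaginary parts have rate $\vartheta_k\ge2$. We may take $\vartheta_0=2$.

Each part of $\iota_{l,t}(V_l^{(k)},\phi_l)$ is an $O(m_l)$-Lipschitz function of the two parts of $V_l^{(k)}$ and the $\kappa$ constants in $\phi_l$. We extend this function to $\mathbb R^{\kappa+2}$ by clipping the parameters. By the composition rule, it has rate $O(m_l\vartheta_k)$. Since $\sum_{l'}|\mathbf Z_{ll'}|m_{l'}\le1/4$, we obtain $\vartheta_{k+1}=O(\vartheta_k)$.

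The total current at the $k$th iterate is within $O(\rho^k)w_A$ of $J_A$. Each part of $J_A/(2w_A)$ therefore has a forecaster with horizon $N$ and regret

$$O(1)^{k+1}N^{2/3}+O(\rho^k)N.$$

Choose $k=O(\log(1/\gamma))$ and then $N=\gamma^{-O(1)}$ so that this is at most $\gamma N/2$. Sending real and imaginary queries to their respective forecasters gives regret $\gamma N$ on $X_\nu$.

The construction uses $O(nk)$ compositions. Each takes time $(2|X_\nu|)^{O(N)}$ times a polynomial. ∎

## X. Appendix IV: Proof of Lemma IV

Put $R=\lceil2\eta^{-2}\ln(8|X|/\eta)\rceil$. Call a list *light* if $w_i<1/R$, and *heavy* otherwise. There are at most $R$ heavy lists. The two kinds are treated independently. If a step is infeasible, arbitrary entries are returned.

### A. Light lists

Draw a history $H$ of length less than $N$ uniformly at random. By (N), with probability at least $(2|X|)^{-N}$,

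$$\Big\|\sum_{\text{light}}w_i(f_i^\circ-\mu_H^i)\Big\|_\infty\le\eta^2.$$

By linear programming, find distributions on the light lists that minimize expected cost subject to the same inequality with $\mathbb Ef_i$ in place of $f_i^\circ$. Sample independently from them.

We have $\sum_{\text{light}}w_i^2\le1/R$. By Hoeffding's inequality and a union bound, the weighted sum is more than $\eta$ from its mean in some coordinate with probability at most $\eta/4$.

The expected cost is at most that of the $f_i^\circ$. By Markov's inequality, the cost exceeds the latter by more than $\eta\sum_{\text{light}}\Omega_i$ with probability at most $1/(1+\eta)\le1-\eta/2$.

With conditional probability at least $\eta/4$, the cost bound thus holds for the light lists, and their vector error is at most $\eta+2\eta^2\le2\eta$.

### B. Heavy lists

For each heavy list, draw a cap uniformly among the multiples of $\eta\Omega_i$ in $[0,\Omega_i]$, and delete the more expensive entries. With probability at least $(1+1/\eta)^{-R}$, every cap is the least one that retains $f_i^\circ$. Assume this event. Any selection then satisfies the cost bound for the heavy lists.

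Put $\xi=(R+\log_2(2|X|))/\eta$ and $\theta_i=2^{-\lceil\xi w_i\rceil}$. Maintain a history $H^i$ for each heavy list, initially empty, and write $\mu_i=\mu^i_{H^i}$. The list is *full* if $|H^i|=N$.

In a list that is not full, an entry $f$ *deviates at $x$* if $|f(x)-\mu_i(x)|>\eta$. The list is *spread* if some distribution on it makes deviation at each $x$ have probability at most $\theta_i$. This can be decided by linear programming.

If the list is not spread, the minimax theorem gives a distribution on $X$ under which every entry deviates with probability greater than $\theta_i$. In particular, this holds for $f_i^\circ$.

Repeat the following steps until the process stops, or until all heavy lists are full.

- *Local step.* If some list is neither full nor spread, take the first one. Draw $x$ from the distribution just described, draw a uniform sign $\sigma$, and append $(x,\sigma)$ to its history.
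- *Global step.* Otherwise, stop with probability $1/2$. If not stopping, draw $(x,\sigma)$ uniformly and append it to the histories of all lists that are not full.

There are at most $RN+1$ steps. At the end, sample each list that is not full from its spreading distribution, independently. Take arbitrary entries from the full lists.

A local step is *correct* if $\sigma(f_i^\circ(x)-\mu_i(x))>\eta$. An appending global step is correct if

$$\sigma\sum_{i\text{ not full}}w_i\big(f_i^\circ(x)-\mu_i(x)\big)>\eta.$$

Stopping is correct if no such pair $(x,\sigma)$ exists.

Multiply (5) for list $i$ by $w_i$, and sum over the heavy lists. Along any sequence of correct steps, this gives

$$\sum_{\text{local steps}}w_i+\#\{\text{appending global steps}\}\le\eta N.\tag{13}$$

Hence $\sum_iw_i|H^i|\le\eta N$, and the full lists have total weight at most $\eta$.

A local step is correct with conditional probability at least $\theta_i/2\ge2^{-(\xi+2R)w_i}$, because $w_i\ge1/R$. A global step is correct with conditional probability at least $1/(4|X|)$.

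Assign to each step a price equal to $-\log_2$ of its bound. This price is determined before the random choice. By (13), the total price of any correct run is at most

$$P=(\xi+2R)\eta N+(\eta N+1)\log_2(4|X|)=O\big(N\eta^{-3}\log(2|X|)\big).$$

Backward induction on the finite tree of correct runs shows that all steps are correct with probability at least $2^{-P}$.

Consider the final sampling after a correct run. For fixed $x$, all lists in a given set of weight above $\eta$ deviate with probability at most $2^{-\xi\eta}$. There are at most $2^R$ sets and $|X|$ queries. With probability at least $1/2$, therefore, the deviating lists have weight at most $\eta$ at every $x$.

Since $\theta_i<1$, a spread list has $\|\mu_i\|_\infty\le1+\eta$, so each deviation is at most 3. At every $x$, the error of the heavy lists is then bounded by four contributions:

- $\eta$ from correct stopping;
- $\eta$ from the lists that do not deviate;
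- $3\eta$ from the lists that deviate;
- $2\eta$ from the full lists.

Adding the error $2\eta$ of the light lists gives $9\eta$. The product of all the probability bounds is $(2|X|)^{-O(N/\eta^4)}$. ∎
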